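\documentclass[11pt]{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Regret Bound for\\ Combinatorial Allocation Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial allocation bandits (CAB), a platform assigns $N$ users to arms in each of $T$ rounds, learns a $d$-dimensional generalized linear model from their feedback, and seeks to maximize a concave utility of the arms. Shibukawa, Tanaka, Saito, and Ito showed that the algorithm CAB-UCB has approximate regret $\tilde O(d\sqrt{NT}+dN)$. We give a short, self-contained proof of their theorem, for the same algorithm, assumptions, and tuning. Their two-stage analysis of the estimator is replaced by one scalar monotonicity inequality. The separate treatment of small and large confidence widths is replaced by one quadratic inequality for the total width. Beyond elementary analysis and linear algebra, the proof uses only Ville's maximal inequality. It also gives smaller constants and reduces the failure probability from $2\delta$ to $\delta$.
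\end{abstract}

\section{Introduction}
\label{sec:introduction}

A matching platform must learn which pairs match well while it is making assignments. If it only counts matches, it may send nearly every user to a few popular firms and lose the other firms. \citet{shibukawa2026} modeled this concern by combinatorial allocation bandits (CAB). Each firm is an arm, and its satisfaction is a concave function of the expected number of matches it receives.

Their main theorem concerns an upper confidence bound (UCB) algorithm, CAB-UCB. Its approximate regret is $\tilde O(d\sqrt{NT}+dN)$, the order of the lower bound of \citet{takemura2021} for linear feedback. The algorithm uses a plain ridge-regularized maximum likelihood estimator (MLE). It has no projection step or initial exploration, and the link function need not be self-concordant.

The original proof, which is the only one we know of, imports three results: the self-normalized bound of \citet{abbasi2011}, an inverse-mapping lemma of \citet{chen1999}, and a two-part potential lemma of \citet{takemura2021}. The first two place the estimator in a Euclidean ball. A Hessian expansion inside that ball then yields a confidence ellipsoid, and the third result sums the confidence widths. In this paper, we show that the theorem has a much more direct proof.

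\subsection{Our contributions}
We prove the explicit form of the CAB-UCB theorem (Theorem~\ref{thm:complete}) from three short lemmas, invoking none of the three results above. The inverse-mapping lemma, the Euclidean consistency step, the Hessian comparison, and the count of large widths are no longer needed. The concentration step is the known method of mixtures, which we carry out in full, and the final optimism step is the usual one.

The resulting statement is slightly stronger. The two terms of the bound shrink by factors of $\sqrt2$ and $2$, and the failure probability is halved. The proof also covers regularization parameters below $1$, which the original statement allows but its proof does not treat (Remark~\ref{rem:small}). We do not revisit the Thompson sampling and one-pass algorithms of \citet{shibukawa2026}. Appendix~\ref{app:related} discusses related work and the origin of each ingredient.

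\subsection{Technical challenges}
The first difficulty is a circularity. The slope of the link is bounded below only on a bounded interval, so the likelihood is known to be curved only if the estimator is already close to the truth. We use two facts to break the circle. The likelihood evaluates the link only at observed features, and each of these is a summand of the design matrix. Also, the link is monotone, so a long step gains at least as much as its initial part. If $u$ is the estimation error in the design norm, these facts give
\[
 \min\{u,R\}\le\beta ,
\]
where $\beta$ is the desired confidence radius and $R$ is a radius within which curvature is available. The tuning ensures $\beta<R$, and hence $u\le\beta$.

The second difficulty is that the design matrix is updated only once per $N$ observations. The usual potential argument uses $z\le2\log(1+z)$, which fails for large $z$. This is why \citet{takemura2021} sum the small widths and count the large ones. We use $z/(1+z)\le\log(1+z)$, which holds for all $z\geq0$. The denominator can be paid for by the total width $W$ itself:
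\[
 W^2\le NT\Gamma+\frac{N\Gamma}{\sqrt{\lambda_0}}\,W .
\]
Here $\Gamma=\tilde O(d)$ and $\lambda_0$ is the regularization parameter. Solving for $W$ produces both terms of the regret bound at once.

\section{Preliminaries}
This section fixes the notation and recalls the feedback model and the maximal inequality.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$ and $\nrm{x}_A^2=x^\top Ax$. A Lipschitz constant of $g$ is written $L_g$, and $\Pi$ is the set of maps from $[N]$ to $[K]$. Appendix~\ref{app:notation} lists the quantities used in the proofs.

\subsection{Generalized linear models}
In a canonical generalized linear model (GLM) with parameter $\theta$, the response $y$ to a feature $x$ has density $\exp(yx^\top\theta-m(x^\top\theta))$ with respect to a base measure. The function $m\colon\R\to\R$ is known and twice differentiable. With $\mu=\dot m$, the response has mean $\mu(x^\top\theta)$ and variance $\dot\mu(x^\top\theta)$. In particular, $\mu$ is nondecreasing on all of $\R$.

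\subsection{Ville's inequality}
Let $(M_t)_{t\ge1}$ be a nonnegative supermartingale whose initial value $M_1$ is a positive constant. Ville's inequality \citep[see][Theorem 3.9]{lattimore2020} states that $\mathbb P(\sup_tM_t\ge M_1/\delta)\le\delta$ for every $\delta\in(0,1)$.

\section{Combinatorial allocation bandits}
We now recall the model of \citet{shibukawa2026}.

\subsection{Problem setting}
There are $K$ arms and an unknown $\theta^*\in\R^d$ with $\nrm{\theta^*}_2\le D$, where $D>0$. Round $t\in[T]$ presents features $\phi_t(i,a)\in\R^d$ of norm at most $1$ for all users $i\in[N]$ and arms $a\in[K]$. These features are fixed in advance. The learner picks $\pi_t\in\Pi$ and observes, for each user, a GLM response $y_t(i)$ to the feature $x_t(i)=\phi_t(i,\pi_t(i))$.

Let $\mathcal F_{t}$ be generated by the first $t$ rounds and by any internal randomness of the learner, so that $\pi_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the noises $\eta_t(i)=y_t(i)-\mu(x_t(i)^\top\theta^*)$, $i\in[N]$, are independent and satisfy
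\begin{equation}
 \label{eq:noise}
 \E\bigl[e^{\xi\eta_t(i)}\mid\mathcal F_{t-1}\bigr]\le e^{\sigma^2\xi^2/2}\qquad\text{for all }\xi\in\R .
\end{equation}

\begin{assumption}
\label{asp:kappa}
The function $\mu$ is Lipschitz. For a known $\kappa_\mu>0$, we have $\mu(x^\top\theta)\ge0$ and $\dot\mu(x^\top\theta)\ge\kappa_\mu$ whenever $\nrm{x}_2\le1$ and $\nrm{\theta-\theta^*}_2\le\max\{D+1,2D\}$.
\end{assumption}

This ball contains a point $\theta$ of norm $\nrm{\theta^*}_2+D+1$, and the numbers $x^\top\theta$ with $\nrm{x}_2\le1$ fill the interval $[-\nrm\theta_2,\nrm\theta_2]$. Therefore
\begin{equation}
 \label{eq:slope}
 \dot\mu(x^\top\theta^*+z)\ge\kappa_\mu\qquad\text{whenever }\nrm{x}_2\le1\text{ and }\abs z\le D+1 .
\end{equation}

The total satisfaction of an allocation is
\[
 f_t(\pi;\theta)=\sum_{a\in[K]}r\Bigl(\sum_{i\in\pi^{-1}(a)}\mu(\phi_t(i,a)^\top\theta)\Bigr),
\]
where $r\colon\R_{\ge0}\to\R_{\ge0}$ is known, bounded, concave, nondecreasing, and Lipschitz. We set $r(z)=r(0)$ for $z<0$, which preserves $L_r$ and defines $f_t$ for every $\theta$. Let $\pi_t^*$ maximize $f_t(\cdot\,;\theta^*)$. For $\alpha\in(0,1]$, the $\alpha$-approximate regret is
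\[
 \mathcal R_T^\alpha=\sum_{t=1}^T\bigl(\alpha f_t(\pi_t^*;\theta^*)-f_t(\pi_t;\theta^*)\bigr).
\]

\section{Algorithm and theoretical results}
This section states the algorithm and its guarantee.

\subsection{Upper confidence bound algorithm}
\label{subsec:ucb}
CAB-UCB (Algorithm~\ref{alg:ucb}) takes parameters $\lambda_0,c_1>0$. Let $\mathcal D_t$ be the list of pairs $(x_s(i),y_s(i))$ with $s<t$ and $i\in[N]$. The regularized loss, design matrix, and bonus are
\begin{gather*}
 \mathcal L_t(\theta)=\sum_{(x,y)\in\mathcal D_t}\bigl(m(x^\top\theta)-yx^\top\theta\bigr)+\frac{\kappa_\mu\lambda_0}{2}\nrm\theta_2^2,\\
 V_t=\lambda_0I+\sum_{(x,y)\in\mathcal D_t}xx^\top,\qquad
 g_t(\pi)=c_1\sum_{i=1}^N\nrm{\phi_t(i,\pi(i))}_{V_t^{-1}} .
\end{gather*}
The loss is strongly convex, so it has a unique minimizer.

\begin{algorithm}[ht]
\caption{CAB-UCB \citep{shibukawa2026}}
\label{alg:ucb}
\begin{algorithmic}[1]
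\For{$t=1,\dots,T$}
 \State Compute $\bar\theta_t=\argmin_{\theta\in\R^d}\mathcal L_t(\theta)$.
 \State Obtain from an oracle $\pi_t$ with $f_t(\pi_t;\bar\theta_t)+g_t(\pi_t)\ge\alpha\max_{\pi\in\Pi}\bigl(f_t(\pi;\bar\theta_t)+g_t(\pi)\bigr)$.
 \State Play $\pi_t$ and record $(x_t(i),y_t(i))$ for $i\in[N]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Regret analysis}
\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$, and tune Algorithm~\ref{alg:ucb} as in \citet{shibukawa2026} (see Appendix~\ref{app:proof}). With probability at least $1-\delta$,
\[
 \mathcal R_T^\alpha=\tilde O\bigl(\kappa_\mu^{-1}L_rL_\mu D\,(d\sqrt{NT}+dN)\bigr).
\]
\end{theorem}

In this abbreviated form, $\sigma$ is treated as a constant and $D$ is read as $\max\{D,1\}$. The original statement needs the same conventions. Appendix~\ref{app:details} contains the explicit bound, valid for all $\sigma,D>0$, and the whole proof. Lemma~\ref{lem:score} bounds the gradient of the loss at $\theta^*$ and is the only probabilistic step. Lemma~\ref{lem:estimator} transfers that bound to the estimator, and Lemma~\ref{lem:width} sums the bonuses.

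\section{Conclusions}
We derived the regret bound of CAB-UCB from a Gaussian integral, the monotonicity of the link, and a quadratic inequality. The proof uses the satisfaction function only through $L_r$. It therefore applies to any objective that is Lipschitz in the $\ell_1$ norm of the $N$ selected means, given an approximation oracle. It does not improve the factor $\kappa_\mu^{-1}$ in the leading term, a question raised by \citet{shibukawa2026}.

\appendix

\section{Notations}
\label{app:notation}
The proofs use the following quantities, for a fixed $\delta\in(0,1)$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Gamma=d\log\bigl(1+\frac{NT}{d\lambda_0}\bigr)$ & bound on the log-determinant ratio\\
$\lambda_*=\sigma^2\kappa_\mu^{-2}\bigl(d\log(1+\frac{NT}{d})+2\log\frac1\delta\bigr)$ & smallest admissible $\lambda_0$\\
$\rho=\sigma\kappa_\mu^{-1}\bigl(\Gamma+2\log\frac1\delta\bigr)^{1/2}$ & noise part of the confidence radius\\
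$\beta=(\rho^2+\lambda_0D^2)^{1/2}$ & confidence radius\\
$w_t=\sum_{i=1}^N\nrm{x_t(i)}_{V_t^{-1}}$ & total width in round $t$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}
\label{app:related}
The model, the algorithm, and the theorem are due to \citet[Section 4.1 and Appendix D.2]{shibukawa2026}. So is the user-wise bound \eqref{eq:bonus} on the error of $f_t$, together with its use for optimism.

\paragraph{Contextual Combinatorial Semi-bandits and Batched Updates}
The determinant inequality that opens the proof of Lemma~\ref{lem:width} comes from \citet{qin2014}, in the corrected form of \citet{oetomo2019}. Their subsequent argument requires $\lambda_0\ge N$. \citet{takemura2021} obtained the rate $\tilde O(d\sqrt{NT}+dN)$ by dividing the widths at $1/\sqrt N$, and \citet{chan2021} obtain an additive burn-in term by isolating doubling rounds. For rank-one updates, \citet{zhu2026} prove a potential lemma with a burn-in term sharper than ours, using a case distinction and a second potential. The staged lemma of \citet{listoltz2026} instead pays a multiplicative factor that grows with the stage length. Solving a quadratic inequality for the quantity to be bounded is a familiar device, used for example by \citet{abeille2021} for the regret of logistic bandits. We have not seen it used to sum batched widths.

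\paragraph{Generalized Linear Models}
\citet{filippi2010} secure curvature by projecting the estimator. \citet{li2017} use initial exploration and the lemma of \citet{chen1999}, and \citet{shibukawa2026} replace the exploration by regularization. Shrinking the error toward the truth, as Lemma~\ref{lem:estimator} does, is a standard idea in convex $M$-estimation \citep[e.g.,][]{negahban2012}. Controlling the error only along observed features appears in the fixed-design logistic analysis of \citet{jun2021}. Lemma~\ref{lem:estimator} combines these two ideas.

\paragraph{Self-normalized Bounds}
Lemma~\ref{lem:score} is an instance of the method of mixtures \citep{delapena2004,abbasi2011}, and we claim no novelty for it. We include the gradient of the ridge penalty in the supermartingale, so that no separate bias estimate is needed. For linear bandits, a radius of the resulting form $(\rho^2+\lambda_0D^2)^{1/2}$ was obtained by \citet{flynn2023}.

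\section{Details of Section~\ref{subsec:ucb}}
\label{app:details}

\subsection{Technical lemmas}
For $t\le T+1$ we have $\tr V_t\le d\lambda_0+NT$. The AM--GM inequality for the eigenvalues therefore gives
\begin{equation}
 \label{eq:det}
 \log\frac{\det V_t}{\det V_1}\le\Gamma .
\end{equation}
We first control the negative gradient of the loss at the true parameter,
\[
 G_t=-\nabla\mathcal L_t(\theta^*)=\sum_{s<t}\sum_{i=1}^N\eta_s(i)x_s(i)-\kappa_\mu\lambda_0\theta^* .
\]

\begin{lemma}
\label{lem:score}
With probability at least $1-\delta$, we have $\nrm{G_t}_{V_t^{-1}}\le\kappa_\mu\beta$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
Completing the square gives, with $C_d=\int_{\R^d}e^{-\nrm v_2^2/2}\,dv$,
\[
 M_t:=\int_{\R^d}\exp\Bigl(\frac{v^\top G_t}{\sigma}-\frac{\nrm v_{V_t}^2}{2}\Bigr)dv
 =\frac{C_d}{\sqrt{\det V_t}}\exp\Bigl(\frac{\nrm{G_t}_{V_t^{-1}}^2}{2\sigma^2}\Bigr).
\]
From $t$ to $t+1$, the integrand is multiplied by $\prod_i\exp(\xi_i\eta_t(i)-\sigma^2\xi_i^2/2)$, where $\xi_i=v^\top x_t(i)/\sigma$. By \eqref{eq:noise} and conditional independence, this factor has mean at most $1$ given $\mathcal F_{t-1}$. Hence $(M_t)$ is a supermartingale by Tonelli's theorem, and $M_1$ is a constant. By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le M_1/\delta$ for all $t\in[T]$. Taking logarithms and using \eqref{eq:det},
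\[
 \nrm{G_t}_{V_t^{-1}}^2\le\nrm{G_1}_{V_1^{-1}}^2+\sigma^2\Bigl(\Gamma+2\log\frac1\delta\Bigr)
 =\kappa_\mu^2\bigl(\lambda_0\nrm{\theta^*}_2^2+\rho^2\bigr)\le\kappa_\mu^2\beta^2 .\qedhere
\]
\end{proof}

The next lemma passes from the gradient to the estimator without knowing beforehand where the estimator lies.

\begin{lemma}
\label{lem:estimator}
If $\lambda_0\ge\lambda_*$ and $\nrm{G_t}_{V_t^{-1}}\le\kappa_\mu\beta$, then $\nrm{\bar\theta_t-\theta^*}_{V_t}\le\beta$.
\end{lemma}

\begin{proof}
Put $R=(D+1)\sqrt{1+\lambda_0}$. Bernoulli's inequality gives $\log(1+cz)\le(1+c)\log(1+z)$ for $c,z\ge0$. With $c=1/\lambda_0$ and $z=NT/d$, it yields
\begin{equation}
 \label{eq:radius}
 \rho^2\le(1+1/\lambda_0)\lambda_*\le1+\lambda_0,\qquad\text{and hence}\qquad\beta<R .
\end{equation}

Let $\Delta=\bar\theta_t-\theta^*$ and $u=\nrm\Delta_{V_t}$. We may assume $u>0$, and we set $\tau=\min\{1,R/u\}$. For a feature $x$ in $\mathcal D_t$, write $z_x=x^\top\Delta$. Then $u^2\ge\lambda_0\nrm\Delta_2^2+z_x^2\ge(1+\lambda_0)z_x^2$, so $\abs{\tau z_x}\le D+1$. The monotonicity of $\mu$, followed by \eqref{eq:slope}, gives
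\[
 z_x\bigl(\mu(x^\top\theta^*+z_x)-\mu(x^\top\theta^*)\bigr)
 \ge z_x\bigl(\mu(x^\top\theta^*+\tau z_x)-\mu(x^\top\theta^*)\bigr)
 \ge\kappa_\mu\tau z_x^2 .
\]
We sum this over $\mathcal D_t$. Since $\nabla\mathcal L_t(\bar\theta_t)=0$, the Cauchy--Schwarz inequality gives
\[
 \kappa_\mu\beta u\ge\Delta^\top G_t
 =\Delta^\top\bigl(\nabla\mathcal L_t(\bar\theta_t)-\nabla\mathcal L_t(\theta^*)\bigr)
 \ge\kappa_\mu\tau\sum_{(x,y)\in\mathcal D_t}z_x^2+\kappa_\mu\lambda_0\nrm\Delta_2^2
 \ge\kappa_\mu\tau u^2 .
\]
Thus $\min\{u,R\}=\tau u\le\beta$. As $\beta<R$, we conclude that $u\le\beta$.
\end{proof}

The last lemma holds for every $\lambda_0>0$ and every sequence of features in the unit ball.

\begin{lemma}
\label{lem:width}
The total width $W=\sum_{t=1}^Tw_t$ satisfies $W\le\sqrt{NT\Gamma}+N\Gamma/\sqrt{\lambda_0}$.
\end{lemma}

\begin{proof}
The matrix $A_t=V_t^{-1/2}(V_{t+1}-V_t)V_t^{-1/2}$ has nonnegative eigenvalues, so
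\[
 \frac{\det V_{t+1}}{\det V_t}=\det(I+A_t)\ge1+\tr A_t
 =1+\sum_{i=1}^N\nrm{x_t(i)}_{V_t^{-1}}^2\ge1+\frac{w_t^2}{N}.
\]
Take logarithms, use $\log(1+z)\ge z/(1+z)$, and sum over $t$. By \eqref{eq:det}, we get $\sum_tw_t^2/(N+w_t^2)\le\Gamma$. The Cauchy--Schwarz inequality and the bound $w_t\le N/\sqrt{\lambda_0}$ now give
\[
 W^2\le\Bigl(\sum_{t=1}^T\frac{w_t^2}{N+w_t^2}\Bigr)\Bigl(\sum_{t=1}^T(N+w_t^2)\Bigr)
 \le NT\Gamma+\frac{N\Gamma}{\sqrt{\lambda_0}}\,W .
\]
The claim follows because $W^2\le a^2+bW$ with $a,b\ge0$ implies $W\le a+b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{theorem}[complete version of Theorem~\ref{thm:main}]
\label{thm:complete}
Let $\delta\in(0,1)$, $\lambda_0\ge\lambda_*$, and $c_1\ge L_rL_\mu\beta$. With probability at least $1-\delta$, Algorithm~\ref{alg:ucb} satisfies
\begin{equation}
 \label{eq:regret}
 \mathcal R_T^\alpha\le2c_1\Biggl(\sqrt{dNT\log\Bigl(1+\frac{NT}{d\lambda_0}\Bigr)}
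 +\frac{dN}{\sqrt{\lambda_0}}\log\Bigl(1+\frac{NT}{d\lambda_0}\Bigr)\Biggr).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:score} and~\ref{lem:estimator}, with probability at least $1-\delta$ we have $\nrm{\bar\theta_t-\theta^*}_{V_t}\le\beta$ for all $t\in[T]$. On this event, every $\pi\in\Pi$ satisfies
\begin{equation}
 \label{eq:bonus}
 \abs{f_t(\pi;\bar\theta_t)-f_t(\pi;\theta^*)}
 \le L_rL_\mu\sum_{i=1}^N\abs{\phi_t(i,\pi(i))^\top(\bar\theta_t-\theta^*)}\le g_t(\pi).
\end{equation}
Applying \eqref{eq:bonus} on both sides of the oracle guarantee gives
\[
 \alpha f_t(\pi_t^*;\theta^*)
 \le\alpha\bigl(f_t(\pi_t^*;\bar\theta_t)+g_t(\pi_t^*)\bigr)
 \le f_t(\pi_t;\bar\theta_t)+g_t(\pi_t)
 \le f_t(\pi_t;\theta^*)+2c_1w_t .
\]
Hence $\mathcal R_T^\alpha\le2c_1W$, and Lemma~\ref{lem:width} completes the proof.
\end{proof}

\citet{shibukawa2026} take any $\lambda_0\ge\lambda_*$ and $c_1=L_rL_\mu(\rho+D\sqrt{\lambda_0})$, which is at least $L_rL_\mu\beta$. They assert, with probability at least $1-2\delta$, the bound \eqref{eq:regret} with its two terms multiplied by $\sqrt2$ and $2$. Theorem~\ref{thm:complete} therefore contains their full statement.

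Theorem~\ref{thm:main} is the case $\lambda_0=\lambda_*$ of this tuning. The variance of a response lies between $\kappa_\mu$ and $\sigma^2$, so for constant $\sigma$ both $\kappa_\mu^{-1}$ and $\lambda_*$ are bounded away from zero. Then \eqref{eq:radius} gives $c_1=O(L_rL_\mu(1+D)\sqrt{\lambda_*})$. Substituting this and $\lambda_*=\tilde O(\kappa_\mu^{-2}d)$ into \eqref{eq:regret} gives the stated rate.

\begin{remark}
\label{rem:small}
The Euclidean consistency step of the original proof uses $\rho^2\le\lambda_0$. This follows from $\lambda_0\ge\lambda_*$ when $\lambda_0\ge1$, but it is false when $\lambda_0=\lambda_*<1$. That case does occur. For binomial feedback with $n$ trials, both $\sigma^2$ and $\kappa_\mu$ can be taken proportional to $n$, so $\lambda_*\to0$ as $n\to\infty$. Lemma~\ref{lem:estimator} needs only $\rho^2\le1+\lambda_0$, where the extra $1$ is the contribution of each observed feature to $V_t$. The whole range $\lambda_0\ge\lambda_*$ is thus covered by a single argument.
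\end{remark}

\end{document}
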